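# Near-Optimal Small-Loss Bounds for Oracle-Efficient Learning of Separated Function Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical risk minimization oracle does not in general make adversarial online learning tractable, but it does when a known set of points separates the function class. For a $\rho$-separated class with $\log|\mathcal F|\le k$, Block and Shetty gave a regret bound of order $\sqrt{\mathsf C L^\star}+\mathsf C$ with $\mathsf C=(k+\log T)/\rho^2$, where $L^\star$ is the loss of the best function. We improve this to
$$\mathsf C=\frac k\rho\,\min\Big\{\frac1\rho,\ \sqrt k\Big\},$$
using one oracle call per round and no knowledge of $T$ or $L^\star$. For a separator set of size $m$, the leading term falls from $\sqrt{mkL^\star}$ to $m^{1/4}k^{3/4}\sqrt{L^\star}$. We also show that these exponents are optimal. Whenever $k$ and $1/\rho$ are polynomially related, no learner making polynomially many oracle calls, proper or not, improves on the bound by a polynomial factor. The upper bound rests on a dimension-free inequality comparing minimizers of a Gaussian process at two different noise levels.

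## 1 Introduction

Many function classes are too large to enumerate and yet can be optimized over in practice. Oracle-efficient learning models this situation by letting the learner reach the class only through an Empirical Risk Minimization (ERM) oracle. With independent data the restriction costs nothing. With adversarial data it rules out efficient learning in general (Hazan and Koren, 2016), so some structure must be assumed.

A well-studied assumption is that a known set of points tells the functions apart (Syrgkanis et al., 2016; Dudík et al., 2020). Block and Shetty (2025) quantified it through *$\rho$-separation*. They gave a *small-loss* bound for Gaussian Follow the Perturbed Leader (FTPL), in which regret scales with the loss $L^\star$ of the best function. With $k=\log|\mathcal F|$ and up to logarithms of the horizon, their leading term is $\sqrt{kL^\star}/\rho$. Exponential weights, which enumerates the class, attains $\sqrt{kL^\star}$. Since $1/\rho$ is often polynomially large, it matters how much of this factor an oracle-efficient learner must pay.

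In this work we determine the answer. Define
$$\mathsf C=\mathsf C(\rho,k)=\frac k\rho\min\Big\{\frac1\rho,\sqrt k\Big\}.\tag{1}$$

- We give an FTPL algorithm with regret $O(\sqrt{\mathsf CL^\star}+\mathsf C)$ (Theorem 1). For $\rho\le k^{-1/2}$, a range that includes all separator sets, this halves the exponent of $1/\rho$ in both terms. For every $\rho$ it removes the dependence on the horizon and the need to know $L^\star$.
- We prove a lower bound that matches both terms, in both regimes of (1), up to an arbitrarily small polynomial factor (Theorem 2). It holds for improper learners with superpolynomial query budgets.

Section 2 fixes the setting. Section 3 states the results and compares them with earlier bounds, and Section 4 presents the main ideas. Further related work is in Appendix A, and complete proofs are in Appendices B–E.

## 2 Prerequisites and $\rho$-Separation

### 2.1 Notions from Online Learning

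**Online learning.** Let $\mathcal F$ be a finite class of functions $\mathcal X\to[-1,1]$, and let $\ell$ be a loss with values in $[0,1]$. Losses in $[0,B]$ are handled by rescaling. In round $t$ the learner draws $f_t\in\mathcal F$. An adversary, who sees the past but not this draw, picks $(x_t,y_t)$. We write
$$\ell_t(f)=\ell(f(x_t),y_t),\quad L_t=\sum_{s\le t}\ell_s,\quad L^\star=\min_f L_T(f),\quad \mathrm{Reg}_T=\sum_{t\le T}\ell_t(f_t)-L^\star .$$
An *improper* learner instead sees $x_t$ and then predicts any label.

**Oracle efficiency.** We use the oracle defined by Block and Shetty (2025). It receives finitely many points, each with its own real-valued loss function, and returns an $f\in\mathcal F$ of least total loss.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ for $a=O(b)$. Throughout, $k\ge\max\{1,\log|\mathcal F|\}$ is known to the learner.

### 2.2 The Separation Assumption

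**Definition 1** (Block and Shetty, 2025). Points $Z_1,\dots,Z_m$ *$\rho$-separate* $\mathcal F$, where $0<\rho\le2$, if $\frac1m\sum_i(f(Z_i)-g(Z_i))^2\ge\rho^2$ for all distinct $f,g\in\mathcal F$.

A *separator set* for a $\{\pm1\}$-valued class is a set on which no two functions coincide (Goldman et al., 1993). One of size $m$ gives $\rho=m^{-1/2}$ and allows $k\le m$, so that $\mathsf C=m^{1/2}k^{3/2}$.

## 3 Main Results

### 3.1 An Improved Small-Loss Bound with One Oracle Call per Round

Partition $[-1,1]$ into $\lceil4/\rho\rceil$ intervals of length at most $\rho/2$, and let $\mathrm{bin}(y)$ be the interval containing $y$. With one independent standard Gaussian $\xi_{i,I}$ for each point and interval, set
$$\omega(f)=\frac1{\sqrt m}\sum_{i=1}^m\xi_{i,\mathrm{bin}(f(Z_i))}.\tag{2}$$

> **Algorithm 1: Gaussian FTPL with restarts.**
> **Input:** $\rho$, $k$, and $\rho$-separating points $Z_1,\dots,Z_m$. Put $S=4\mathsf C/\sqrt k$.
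>
> For epochs $e=0,1,2,\dots$, set $\eta_e=60\cdot2^eS$. In each round of epoch $e$:
> 1. Draw a fresh copy of $\omega$.
> 2. Play a minimizer of $\sum_s\ell_s(f)+\eta_e\,\omega(f)$, where $s$ ranges over the earlier rounds of this epoch.
> 3. Observe the example. End the epoch if the learner's own loss in it has reached $4^{e+1}\mathsf C$.

**Theorem 1.** *Suppose $Z_1,\dots,Z_m$ $\rho$-separate $\mathcal F:\mathcal X\to[-1,1]$. For every $T$ and every adaptive adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\lesssim\sqrt{\mathsf C\cdot\mathbb E[L^\star]}+\mathsf C$$
*with a universal constant. It makes one oracle call per round, on at most $T+m$ points.*

For $\{\pm1\}$-valued classes, (2) is the linear perturbation $m^{-1/2}\sum_i\xi_if(Z_i)$, up to a factor $\sqrt2$ and a term that does not depend on $f$. Each epoch then runs the algorithm of Block and Shetty, and the gain comes from a new analysis and the tuning it permits. For real-valued classes, (2) places a step-function loss on each $Z_i$. Their oracle model allows this, although their own algorithm needs only linear losses at these points.

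**Comparison to earlier bounds.** Theorem 1 of Block and Shetty (2025) has $(k+\log T)/\rho^2$ in place of $\mathsf C$, with a noise level tuned to $L^\star$. Our $\mathsf C$ is never larger, and for $\rho\le k^{-1/2}$ it is smaller by a factor of at least $1/(\rho\sqrt k)$. For separator sets of size $m$ the bounds are as follows.

| Source | Regret |
|---|---|
| Syrgkanis et al. (2016) | $m^{3/4}\sqrt{kT}$ |
| Block and Shetty (2025) | $\sqrt{m(k+\log T)L^\star}+m(k+\log T)$ |
| **Theorem 1** | $m^{1/4}k^{3/4}\sqrt{L^\star}+m^{1/2}k^{3/2}$ |
| Lower bound, Wu (2026) | $m^{1/2}k^{1/2}$, at $L^\star=0$ |
| **Lower bound, Theorem 2** | $m^{-\varepsilon}\big(m^{1/4}k^{3/4}\sqrt{L^\star}+m^{1/2}k^{3/2}\big)$ |

The small-loss bound of Wang et al. (2022), for a perturbation matrix with $m$ columns, also contains the term $\sqrt{mkL^\star}$. As an example, a class of VC dimension $d$ has $k\lesssim d\log m$, so its realizable mistake bound improves from $\widetilde O(dm)$ to $\widetilde O(d^{3/2}\sqrt m)$.

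### 3.2 A Matching Lower Bound

Algorithm 1 is proper and makes a single call per round, so one might hope to do better with more freedom. We therefore allow the learner to be randomized, improper and computationally unbounded. It knows all parameters, but it accesses $\mathcal F$ only through the oracle. The oracle returns a full description of a minimizer and breaks ties lexicographically in $(f(Z_i))_i$.

**Theorem 2.** *Fix $a,b,\varepsilon>0$. There is $\gamma>0$ such that the following holds for all large $q$, with $\rho=q^{-a/2}$ and $k=q^b$. There are a domain $\mathcal X$ and points $Z_1,\dots,Z_m$ with $m\le\max\{\rho^{-2},k\}$ such that, for every $L\ge0$ and every learner making at most $\exp(q^\gamma)$ oracle calls, one can find*

- *a class $\mathcal F:\mathcal X\to\{\pm1\}$ with $\log|\mathcal F|\le k$ that is $\rho$-separated by the $Z_i$, and*
- *a fixed sequence of $T\le\max\{L,\mathsf C\}$ examples with $L^\star\le L$ under the zero-one loss,*

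*for which*
$$\mathbb E[\mathrm{Reg}_T]\ge q^{-\varepsilon}\big(\sqrt{\mathsf CL}+\mathsf C\big).$$

Taking $a\ge b$ gives the last row of the table. Taking $a<b$ shows that the exponents of Block and Shetty are correct when $\rho>k^{-1/2}$. The change of regime in (1) is thus a feature of the problem.

**Comparison to Wu (2026).** Wu proves that polynomial-query learners make $\Omega(\sqrt{mk})$ mistakes in realizable transductive learning on $m$ points. The whole domain is a separator set, so this bound applies here. It is tight in the transductive model, so a larger bound must use contexts that the learner does not know in advance. Theorem 2 does so and gains a factor $k\,m^{-\varepsilon}$. For instance, when $k=m$ it gives $m^{2-\varepsilon}$ mistakes, whereas halving makes $O(m)$.

## 4 Analysis Techniques

### 4.1 Gaussian Stability Across Noise Levels

The noise vectors for which FTPL selects a given $f$ form a polyhedron. One round of losses moves each facet by $O(1/(\eta\rho))$. Earlier arguments undo this motion by translating the noise in the direction of $f$. That direction can be nearly parallel to a facet, which costs a second factor of $1/\rho$.

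We use the fact that three vertices of a cube never form an obtuse angle. The facet normals therefore have nonnegative inner products. Translating along the *Gaussian barycenter* of the polyhedron then moves every facet near the origin inward at a constant rate. Distant facets may barely move, and we handle them by slightly lowering the noise level. The next inequality combines the two effects.

**Lemma 1.** *Let $a_1,\dots,a_n$ be unit vectors with $\langle a_i,a_j\rangle\ge0$ for all $i,j$, and let $\xi$ be a standard Gaussian vector. For $b\in\mathbb R^n$ put $\Psi(b)=\mathbb P(\langle a_i,\xi\rangle\le b_i\text{ for all }i)$. Then for every $\epsilon\ge0$,*
$$\Psi\big(b-\epsilon(\mathbf 1-b)\big)\ge\Psi(b)^{(1+3\epsilon)^2}.$$

Let $p_{L,\eta}(f)$ be the probability that $f$ minimizes $L+\eta\omega$, with $\omega$ as in (2).

**Lemma 2.** *Let $\mathcal F$ be $\rho$-separated, and let $L,L':\mathcal F\to\mathbb R$ satisfy $0\le L'-L\le1$. Fix $f$ with $p=p_{L,\eta}(f)>0$.*

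1. *If $\eta'=\eta-2/\rho>0$, then $p_{L',\eta'}(f)\ge p^{(1+6/(\rho\eta'))^2}$.*
2. *With $u=8/(\eta\rho^2)$, we have $p_{L',\eta}(f)\ge p\exp\big(-u\sqrt{2\log(1/p)}-u^2/2\big)$.*

Part 1 is the new estimate. Part 2 is a version of Lemma 1 of Block and Shetty (2025). We prove it directly, because for linear perturbations of real-valued classes such a statement needs a further hypothesis, such as equal norms. Among the constant functions $-1,0,1$, a linear perturbation never selects $0$ when losses are tied, but selects it with probability of order $1/\eta$ when it leads by one.

### 4.2 From Stability to Regret

Multiplicative stability is a known route to small-loss bounds (Hutter and Poland, 2004). One compares the learner with a fictitious player who sees each loss one round early. Since that player appears only in the analysis, it may use the smaller noise level $\eta'$. Lemma 2 bounds the ratio of the two players' losses by roughly $1+S/\eta$, and the fictitious player has regret $O(\eta\sqrt k)$. Balancing the two gives Theorem 1. No $\log T$ appears, because a function's selection probability decays rapidly once its loss exceeds $L^\star$.

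### 4.3 The Lower Bound Construction

We build subsets of the cube whose points carry hidden ranks, so that linear optimization over low ranks does not expose higher ones. Call $w\in\mathbb R^m$ *generic* if the *value* $\langle w,v\rangle$ is injective in $v\in\{\pm1\}^m$.

**Definition 2.** A *ladder* of dimension $m$ and height $M$ consists of a fixed set $V\subseteq\{\pm1\}^m$, a fixed map $\beta:V\to\{\pm1\}$, and a random *rank* $r:V\to[M]$. Every *cell* $V_{s,\pm}=\{r=s,\ \beta=\pm1\}$ must be nonempty.

A *$t$-query* is a generic $w$, answered with the point of largest value in each cell of rank at most $t$. It is a *breach* if some point of rank above $t$ has larger value than one of the two answers of rank $t$. The ladder is *$\delta$-hard* if, for all $t$ and $Q$, every algorithm making $Q$ adaptive $t$-queries produces a breach with probability at most $Q\delta$.

We measure all sizes in powers of a parameter $\lambda$, which tends to infinity through multiples of $40$. A quadruple $(\mu,\kappa,\tau,\nu)$ of nonnegative integers is *attainable* if there are $2^{-\lambda+o(\lambda)}$-hard ladders with

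- dimension $\lambda^\mu$,
- $\log|V|=O(\lambda^\kappa)$,
- pairwise Hamming distances at least $\lambda^\tau/4$, and
- height at least $\lambda^\nu$.

Two antipodal points of rank one show that $(\mu,0,0,0)$ is attainable.

**Proposition 1.** *Let $\kappa\ge2$.*

*(a) If $(\iota,\kappa,\tau,\nu)$ is attainable, then so is $(\iota+2\kappa,\kappa,\tau,\nu+\kappa-2)$.*

*(b) If $(\iota,\kappa',\tau',\nu)$ is attainable, then so is $(\mu,\kappa,\tau,\nu+\kappa-2)$, provided that $\tau\ge1$, $\iota+\tau<\kappa<\mu$ and $4\iota+2\tau\le\mu+\kappa$.*

Both steps place exponentially many random copies of a ladder in a larger cube. We show that only a few copies can compete for any query. A small random fraction of the copies can then be given higher ranks without being found. With $K=\lambda^\kappa$, this thinning can be repeated almost $K$ times, and the height is multiplied accordingly.

Step (a) uses the random sparse embedding of Wu (2026) and multiplies the dimension by $K^2$. Step (b) encodes each bit as the parity of many choices, which makes changing a bit nearly free. It turns dimension $\sqrt m$ into dimension $m$ while multiplying the height by about $m$. Iterating it gives height about $m\cdot m^{1/2}\cdot m^{1/4}\cdots=m^2$.

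## References

- J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, A. Tewari. Online learning via the differential privacy lens. NeurIPS, 2019.
- I. Attias, S. Hanneke, A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.
- A. Block, A. Shetty. Small loss bounds for online learning separated function classes: A Gaussian process perspective. arXiv:2502.10292, 2025.
- G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, J. Wortman Vaughan. Oracle-efficient online learning and auction design. J. ACM, 2020.
- S. Goldman, M. Kearns, R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. SIAM J. Comput., 1993.
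- L. Harper. Optimal assignments of numbers to vertices. J. SIAM, 1964.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- M. Hutter, J. Poland. Prediction with expert advice by following the perturbed leader for general weights. ALT, 2004.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- S. Shen. Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832, 2026.
- V. Syrgkanis, A. Krishnamurthy, R. Schapire. Efficient algorithms for adversarial contextual learning. ICML, 2016.
- S. Voitovych, A. Block, A. Rakhlin, A. Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
- G. Wang, Z. Hu, V. Muthukumar, J. Abernethy. Adaptive oracle-efficient online learning. NeurIPS, 2022.
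- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## A Related Work

**Oracle-efficient algorithms.** Our analysis follows the FTPL framework of Kalai and Vempala (2005). Giving each pair of a separator point and a label its own noise, as in (2), follows Syrgkanis et al. (2016). The link between multiplicative stability and small loss was developed by Hutter and Poland (2004), Abernethy et al. (2019) and Wang et al. (2022). Buzaglo and Hazan (2026) and Voitovych et al. (2026) analyze Gaussian FTPL with noise on the observed contexts. They need no separation, but they assume independent or smoothed contexts.

**Stability of Gaussian minimizers.** The bounds of Block et al. (2022) and Block and Shetty (2025) scale with $\rho^{-2}$. So does the gap inequality of Shen (2026, Theorem 2.1) when specialized to $\rho$-separated processes of unit variance. Lemma 2 obtains $\rho^{-1}$ by also using a property of triples of functions.

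**Lower bounds.** Hazan and Koren (2016) and Attias et al. (2026) give lower bounds without a separation assumption. The closest work is Wu (2026). Besides the sparse embedding, our proof shares three devices with that paper: a union bound over the patterns that linear functions induce on the cube, a coupling with a restricted oracle, and lexicographic perturbation of queries. Wu's composition adds the mistake bounds of two instances, whereas ours multiplies the height of one. The parity encoding is what takes us past $\sqrt{mk}$. Repeating each context with random labels is a standard device (cf. Ben-David et al., 2009).

## B Proofs of Lemmas 1 and 2

We begin with two standard facts. Let $P$ be a set with $p=\mathbb P(\xi\in P)>0$, and let $\bar\xi=\mathbb E[\xi\mid\xi\in P]$. By Jensen's inequality,
$$e^{\|\bar\xi\|^2}\le\mathbb E[e^{\langle\bar\xi,\xi\rangle}\mid\xi\in P]\le e^{\|\bar\xi\|^2/2}/p,\qquad\text{so}\qquad\|\bar\xi\|^2\le2\log(1/p).\tag{3}$$
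For any vector $v$, a change of variables and Jensen's inequality give
$$\mathbb P(\xi\in P+v)=\mathbb E\big[\mathbf 1_P(\xi)\,e^{-\langle v,\xi\rangle-\|v\|^2/2}\big]\ge p\,e^{-\langle v,\bar\xi\rangle-\|v\|^2/2}.\tag{4}$$

**Proof of Lemma 1.** Let $P=\{x:\langle a_i,x\rangle\le b_i\text{ for all }i\}$, and assume $p=\Psi(b)>0$. Fix $i$ and write $\xi=Xa_i+\xi^\perp$, with $X$ standard normal and independent of $\xi^\perp$. Given $X=x$, the constraints with $j\ne i$ read
$$\langle a_j,\xi^\perp\rangle\le b_j-x\langle a_i,a_j\rangle .$$
Their joint probability is nonincreasing in $x$. Chebyshev's association inequality, under the law of $X$ given $X\le b_i$, therefore yields
$$\langle a_i,\bar\xi\rangle\le\mathbb E[X\mid X\le b_i]=-h(b_i),\qquad h(x):=\frac{e^{-x^2/2}}{\sqrt{2\pi}\,\mathbb P(X\le x)}.$$

The function $h$ is positive and decreasing. It satisfies $h(x)\ge(1-x)/3$ everywhere: this is trivial for $x\ge1$, and

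- for $x\le-1/2$, we have $h(x)\ge-x\ge(1-x)/3$;
- for $-1/2\le x\le0$, we have $h(x)\ge h(0)>1/2$;
- for $0\le x\le1$, we have $h(x)\ge e^{-x^2/2}/\sqrt{2\pi}\ge(1-x)/3$.

Hence every $x\in P+3\epsilon\bar\xi$ satisfies $\langle a_i,x\rangle\le b_i-\epsilon(1-b_i)$ for all $i$. By (4) and (3), this translate has measure at least
$$p\exp\big(-(3\epsilon+9\epsilon^2/2)\|\bar\xi\|^2\big)\ge p^{1+6\epsilon+9\epsilon^2}.\qquad\blacksquare$$

**Proof of Lemma 2.** Write $\omega(f)=\langle\phi(f),\xi\rangle$, where $\phi(f)$ is a unit vector with entries in $\{0,m^{-1/2}\}$. Suppose $f\neq g$ fall in different bins at a fraction $\alpha$ of the $Z_i$. Then $\rho^2\le4\alpha+\rho^2/4$, and so
$$d_g:=\|\phi(f)-\phi(g)\|=\sqrt{2\alpha}\ge\rho/2 .$$
In particular, minimizers are almost surely unique.

Put $a_g=(\phi(f)-\phi(g))/d_g$. In each coordinate, the nonzero entries of all the $a_g$ have the same sign, so $\langle a_g,a_{g'}\rangle\ge0$. The function $f$ minimizes $L+\eta\omega$ exactly when $\xi$ lies in
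$$P=\{x:\langle a_g,x\rangle\le b_g\text{ for all }g\ne f\},\qquad b_g=\frac{L(g)-L(f)}{\eta d_g}.$$

For part 1, the thresholds for $(L',\eta')$ satisfy
$$b'_g\ge\frac{\eta b_g-2/\rho}{\eta'}=b_g-\frac2{\rho\eta'}(1-b_g).$$
Now apply Lemma 1 with $\epsilon=2/(\rho\eta')$.

For part 2, the thresholds for $(L',\eta)$ are at least $b_g-1/(\eta d_g)$. The vector $v=-u\phi(f)$ satisfies $\langle a_g,v\rangle=-ud_g/2\le-1/(\eta d_g)$. Thus $P+v$ lies in the new polyhedron, and (3) and (4) finish the proof. $\blacksquare$

## C Proof of Theorem 1

We first treat a fixed noise level. The following statement is deterministic, so it applies to every realization of an adaptive sequence.

**Lemma 3.** *Let $\eta\ge60S$. For any losses $\ell_1,\dots,\ell_T:\mathcal F\to[0,1]$, put $p_t=p_{L_{t-1},\eta}$ and $A=\sum_{t,f}\ell_t(f)p_t(f)$. Then*
$$A-L^\star\le2\eta\sqrt k+24SA/\eta .$$

*Proof.* Note that $S=\min\{4k/\rho,\,4\sqrt k/\rho^2\}\ge1$. We claim that for some $\eta'\in(0,\eta]$, the laws $q_t=p_{L_t,\eta'}$ satisfy
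$$\log\frac{p_t(f)}{q_t(f)}\le\frac{6S}{\eta k}\Big(k+\log\frac1{p_t(f)}\Big)\qquad\text{whenever }p_t(f)>0.\tag{5}$$

If $S=4k/\rho$, use part 1 of Lemma 2. Here $\eta\rho\ge240$, so $\theta:=6/(\rho\eta')\le7/(\eta\rho)\le1$. Hence $(1+\theta)^2-1\le21/(\eta\rho)\le6S/(\eta k)$, which gives (5).

Otherwise use part 2, with $\eta'=\eta$ and $u=2S/(\eta\sqrt k)\le1$. Then (5) follows from $\sqrt{2x}\le\sqrt k/2+x/\sqrt k$ and $u^2/2\le u\sqrt k/2$.

Let $N=|\mathcal F|$. Combining (5) with $p-q\le p\log(p/q)$ and $\log(1/p)\le2\log N+1/(N\sqrt p)$ gives
$$p_t(f)-q_t(f)\le\frac{6S}\eta\Big(3p_t(f)+\frac{\sqrt{p_t(f)}}N\Big).\tag{6}$$

To be selected, $f$ must beat the function that is best at time $T$. Since differences of $\omega$ have variance at most $4$,
$$\sqrt{p_t(f)}\le G(L_{t-1}(f)),\qquad G(x):=\exp\big(-(x-L^\star)_+^2/(16\eta^2)\big).$$
As $G$ is nonincreasing and $0\le\ell_t\le1$,
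$$\sum_t\ell_t(f)\sqrt{p_t(f)}\le\int_0^\infty G(x-1)\,dx\le1+L^\star+4\eta.\tag{7}$$

The Be-the-Leader lemma (Kalai and Vempala, 2005) states that minimizers $g_t$ of $L_t+\eta'\omega$, for a single fixed $\omega$, satisfy $\sum_t\ell_t(g_t)\le L_T(f)+\eta'(\omega(f)-\min\omega)$ for every $f$. Taking expectations,
$$\sum_{t,f}\ell_t(f)q_t(f)\le L^\star+\eta\sqrt{2k}.$$
Multiplying (6) by $\ell_t(f)$, summing, and using (7), we obtain
$$A-L^\star\le\eta\sqrt{2k}+\frac{6S}\eta\,(3A+L^\star+1+4\eta).$$
We may assume $L^\star\le A$. The lemma follows because $6S/\eta+24S\le\eta/2$. $\blacksquare$

**Proof of Theorem 1.** Let $J$ be the last epoch begun by time $T$, and let $\widehat L$ be the learner's total loss. Let $A_e$ and $L_e^\star$ be the quantities of Lemma 3 for the rounds of epoch $e$ up to time $T$. Then $\sum_eL_e^\star\le L^\star$.

The epoch of a round is determined before its noise is drawn. Hence $\mathbb EA_e$ equals the learner's expected loss in epoch $e$. Since $4\mathsf C\ge1$,
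$$\mathbb EA_e\le(4^{e+1}\mathsf C+1)\,\mathbb P(J\ge e)\le8\cdot4^e\mathsf C\,\mathbb P(J\ge e).$$
Lemma 3 now gives $\mathbb E[A_e-L_e^\star]\le484\cdot2^e\mathsf C\,\mathbb P(J\ge e)$.

If $J\ge1$, then epoch $J-1$ was completed, so $\widehat L\ge4^J\mathsf C$. In all cases $2^J\le1+(\widehat L/\mathsf C)^{1/2}$. Summing over $e$ and applying Jensen's inequality,
$$\mathbb E\,\mathrm{Reg}_T\le968\,\mathsf C\,\mathbb E2^J\le968\Big(\mathsf C+\sqrt{\mathsf C\,(\mathbb EL^\star+\mathbb E\,\mathrm{Reg}_T)}\Big).$$
Solving this quadratic inequality proves the theorem. $\blacksquare$

## D Proof of Proposition 1

Let $(V',\beta',r')$ be the given ladder, of dimension $j=\lambda^\iota$ and height $M'$, and suppose it is $\delta'$-hard. Put $K=\lambda^\kappa$ and $m=\lambda^\mu$, where $\mu=\iota+2\kappa$ in case (a). In both cases $\lambda^2\le K\le m/\lambda$. Throughout, $\lambda$ is large, and implied constants do not depend on $\lambda$, on the query, or on any threshold.

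We use two classical facts.

- For sampling from a finite population of reals, the expectation of a convex function of the sample sum is no larger without replacement than with replacement. In particular, Hoeffding's tail bound holds without replacement (Hoeffding, 1963).
- A subset $A$ of a discrete cube with density $\alpha$ has at least $|A|\log_2(1/\alpha)$ boundary edges (Harper, 1964).

### D.1 Random Copies

A *copy* is a family of disjoint nonempty *fibers* $\mathcal S_y\subseteq\{\pm1\}^m$, indexed by $y\in\{\pm1\}^j$. Draw a uniform permutation $H$ of $[m]$ and independent uniform signs $\epsilon_i$. Define an isometry $\pi$ of the cube by $\pi(v)_{H(i)}=\epsilon_iv_i$.

**Case (a).** Set $\mathcal S_y=\{\pi(y,1,\dots,1)\}$.

**Case (b).** Put $n=\lambda^\tau$ and $g=K/(jn)$. The hypotheses give
$$g\ge\lambda,\qquad j/g\le\sqrt{m/K}.\tag{8}$$
Split the first $K$ positions into $jg$ blocks of length $n$. Partition the blocks uniformly at random into groups $G_1,\dots,G_j$ of size $g$. For each block $a$, draw two lists $C_a^{+}$ and $C_a^{-}$, each of $2^{n/20}$ independent uniform words in $\{\pm1\}^n$. Set
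$$\mathcal S_y=\Big\{\pi(z_1,\dots,z_{jg},1,\dots,1):\ z_a\in C_a^{e_a}\text{ for signs }e_a\text{ with }\prod_{a\in G_i}e_a=y_i\text{ for all }i\Big\}.$$
Call the lists *valid* if, in each block, the words of both lists are at pairwise distance at least $n/4$. Two independent words are closer than this with probability at most $e^{-n/8}$. Validity thus fails with probability at most $2jg\,2^{n/10}e^{-n/8}=o(1)$. A random copy is drawn conditionally on validity.

For generic $w$, put $\mathrm{val}(y)=\max_{v\in\mathcal S_y}\langle w,v\rangle$. In both cases this is a sum of functions of the individual $y_i$, so it is affine in $y$. It is injective because the fibers are disjoint. Its linear part is therefore a generic vector in $\mathbb R^j$, which we call the *induced query*. Define
$$U=\max_{y\in V'}\mathrm{val}(y),\qquad B=\min_{y\in V'}\mathrm{val}(y).$$

### D.2 The Best and Worst Fibers Have Comparable Tails

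**Lemma 4.** *For every generic $w$ and every $\theta\in\mathbb R$, a random copy satisfies*
$$\mathbb P(U\ge\theta)\le e^{O(\log^2\lambda)}\,\mathbb P(B\ge\theta)+e^{-\Omega(K)}.$$

*Proof.* By symmetry, assume $|w_1|\ge\dots\ge|w_m|>0$. Write $u_i=\epsilon_iw_{H(i)}$, so that $\langle w,\pi(v)\rangle=\langle u,v\rangle$.

**Step 1: the constant positions smooth the tail.** Let $\sigma>0$ be the largest number such that $w$ has Euclidean norm at least $\sigma$ on each of some $K$ disjoint sets of coordinates. Then $|w_K|\le\sigma$, and
$$\sum_{i>K}w_i^2\le2K\sigma^2.\tag{9}$$
To see this, fix $\sigma'>\sigma$ and greedily collect the coordinates $i>K$ into sets of squared norm in $[\sigma'^2,2\sigma'^2]$. Fewer than $K$ sets are completed, and the remainder has squared norm below $\sigma'^2$. Now let $\sigma'\downarrow\sigma$.

Call the positions filled with ones in the definition of $\mathcal S_y$ the *buffer*. There are at least $m/2$ of them. Let $X_0$ be the sum of $u_i$ over the buffer. Call $H$ *regular* if at least $K/4$ of the $K$ sets defining $\sigma$ keep at least half their squared norm in the image of the buffer.

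For a uniformly random subset of $[m]$, each set keeps half its squared norm with probability at least $1/2$, independently. Conditioning the subset to have size $m/2$ costs a factor of at most $m+1$. So $H$ is irregular with probability at most $(m+1)e^{-K/8}$.

Fix a regular $H$, and let $\Sigma_1,\dots,\Sigma_{K/4}$ be the corresponding disjoint partial sums of $X_0$. They are independent and symmetric, with $\mathbb E\Sigma_i^2\ge\sigma^2/2$ and $\mathbb E\Sigma_i^4\le3(\mathbb E\Sigma_i^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\Sigma_i\le-\sigma/4)\ge1/8$. Outside an event of probability $\zeta:=e^{-K/512}$, at least one sixteenth of the $\Sigma_i$ are therefore at most $-\sigma/4$.

Reversing the signs in $\Sigma_i$ preserves measure and maps $\{X_0\ge t-\sigma/2,\ \Sigma_i\le-\sigma/4\}$ into $\{X_0\ge t\}$. Averaging over $i$ gives
$$\mathbb P(X_0\ge t-\sigma/2\mid H)\le16\,\mathbb P(X_0\ge t\mid H)+\zeta .$$
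The nondecreasing function $\psi(t):=\mathbb P(X_0+t\ge\theta\mid H)+\zeta$ thus satisfies $\psi(t+\sigma/2)\le16\psi(t)$. Iterating,
$$\psi(t+x)\le16\,e^{6x/\sigma}\,\psi(t)\qquad(t\in\mathbb R,\ x\ge0).\tag{10}$$

**Step 2: case (a).** Here $j/m=K^{-2}$. Let $J=\{i\le j:H(i)\le K^2/4\}$ and $J'=[j]\setminus J$, and define
$$x_J=\sum_{i\in J}|u_i|,\qquad W=\max_{y\in V'}\Big|\sum_{i\in J'}u_iy_i\Big|,\qquad\Gamma=\frac{18K}{\sigma^2}\sum_{i\in J'}u_i^2 .$$
Since $\log|V'|=O(K)$, Jensen's inequality and the subgaussian bound for sums of random signs give
$$\mathbb E[e^{6W/\sigma}\mid H]\le\mathbb E[e^{6KW/\sigma}\mid H]^{1/K}\le(2|V'|e^{K\Gamma})^{1/K}\lesssim e^\Gamma.\tag{11}$$
We have $U\le X_0+x_J+W$, and $W$ is independent of $X_0$ given $H$. For regular $H$, (10) and (11) yield
$$\mathbb P(U\ge\theta\mid H)\lesssim e^\Gamma\psi(x_J).\tag{12}$$

Let $p=\mathbb P(\sum_{i\le m}u_i\ge\theta\mid H)$, which does not depend on $H$. With probability at least $2^{-|J|-1}$, all $u_i$ with $i\in J$ are positive and the sum over $J'$ is nonnegative. Hence $\psi(x_J)\le2^{|J|+1}(p+\zeta)$.

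Write $2^{|J|}e^\Gamma=\exp(\sum_{i\le j}c_{H(i)})$, where $c_i=\log2$ for $i\le K^2/4$ and $c_i=18Kw_i^2/\sigma^2$ otherwise. By (9), $w_i^2\le10\sigma^2/K$ for $i>K^2/4$. So $c_i\le180$ and $\sum_ic_i\le37K^2$. Comparison with sampling with replacement gives
$$\mathbb E[2^{|J|}e^\Gamma]\le(1+O(K^2/m))^j=O(1).$$
Averaging (12), we get $\mathbb P(U\ge\theta)\lesssim p+e^{-\Omega(K)}$.

It remains to bound $p$. We have $\mathbb E|J|=1/4$ and $\mathbb E\Gamma\le36$. So with probability at least $1/3$, the permutation $H$ is regular, $J=\emptyset$ and $\Gamma\le144$. Fix such an $H$. Each $\mathrm{val}(y)$ is at least $\theta$ with conditional probability $p$, so (12) gives $p\lesssim\psi(0)$. By (10), (11) and Jensen's inequality,
$$\mathbb P(B\ge\theta\mid H)+\zeta\ge\mathbb E[\psi(-W)\mid H]\ge\frac{\psi(0)}{16\,\mathbb E[e^{6W/\sigma}\mid H]}\gtrsim p .$$
Thus $p\lesssim\mathbb P(B\ge\theta)+\zeta$, which proves case (a).

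**Step 3: case (b), one block.** We work without conditioning on validity until the end. Put $s=\sigma\sqrt{500K/m}=o(\sigma)$, and call an entry *large* if its magnitude exceeds $s$. By (9), at most $K+m/250\le m/200$ entries of $w$ are large. Except with probability $e^{-\Omega(K)}$, the permutation $H$ is regular and at most $K/80$ of $u_1,\dots,u_K$ are large.

Fix such an $H$, and fix $u_1,\dots,u_K$. At least half of the blocks have at most $n/40$ large entries. We call these blocks *tame*. For any block $a$, let $u^a$ be the restriction of $u$ to it, and set
$$h_a^\pm=\max_{z\in C_a^\pm}\langle u^a,z\rangle,\qquad h_a=\max\{h_a^+,h_a^-\}.$$

Consider a tame block, and let $F(t)$ be the density of $A_t=\{z:\langle u^a,z\rangle\ge t\}$. By genericity, there is $t_0$ with $F(t_0)=2^{-n/20}$. Let $t\ge t_0$. In each subcube obtained by fixing the large coordinates, $A_t$ has density at most $2^{-n/40}$. So at least $|A_t|n/40$ edges leave $A_t$ along the other coordinates. They reach at least $|A_t|/40$ distinct points, all in $A_{t-2s}$. Hence $F(t-2s)\ge\frac{41}{40}F(t)$, and forty iterations give
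$$F(t+80s)\le F(t)/2\qquad(t\ge t_0).$$
Since each list has $1/F(t_0)$ words, it follows that
$$\mathbb P(t_0\le h_a^\pm<t_0+80s)\ge\tfrac12-\tfrac1e>\tfrac18,\qquad\mathbb P(h_a\ge t_0+80is)\le2^{1-i}\quad(i=0,1,\dots).\tag{13}$$

**Step 4: case (b), all blocks.** Put $Y=\sum_ah_a$ and $\Delta=\sum_{i\le j}\min_{a\in G_i}|h_a^+-h_a^-|$. Starting from the better list in each block, we can reach any $y$ by switching at most one block per group. Hence
$$X_0+Y-\Delta\le B\le U\le X_0+Y.\tag{14}$$
Let $\mathbb Q$ be the law of the lists and groups, reweighted by $\psi(Y)/\mathbb E\psi(Y)$. We claim that with $\mathbb Q$-probability $1-o(1)$, the lists are valid and $\Delta=O(\sigma\log^2\lambda)$.

For validity, take two of the sampled words $z,z'$ in one block. Let $Y^{-z}$ denote $Y$ computed without $z$. Then $\psi(Y)\le\psi(Y^{-z})+\psi(Y^{-z'})$, the word $z$ is independent of $(Y^{-z},z')$, and $Y^{-z}\le Y$. So the two words are closer than $n/4$ with $\mathbb Q$-probability at most $2e^{-n/8}$, and the earlier union bound applies.

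For $\Delta$, fix a tame block $a$ and condition on all other blocks, so that $Y=x+h_a$ for a fixed $x$. By (10), (13) and $s=o(\sigma)$,
$$\mathbb E\psi(x+h_a)\le\psi(x+t_0)\Big(1+\sum_{i\ge0}2^{1-i}\cdot16\,e^{480(i+1)s/\sigma}\Big)\lesssim\psi(x+t_0).$$
Cut $[t_0,t_0+80s)$ into $d=\lfloor g/\log^2\lambda\rfloor$ equal intervals. The variables $h_a^+$ and $h_a^-$ are independent and identically distributed. By (13) and Cauchy–Schwarz, they fall in a common interval with probability at least $1/(64d)$. On that event, $\psi(Y)\ge\psi(x+t_0)$. Therefore
$$\mathbb Q\big(|h_a^+-h_a^-|\le80s/d\ \big|\ \text{all other blocks}\big)\gtrsim1/d .$$
Under $\mathbb Q$ the grouping remains uniform and independent of the lists. Each group thus contains at least $g/4$ tame blocks, except with probability $e^{-g/8}$. So every group has a block with gap at most $80s/d$, except with probability $j(e^{-g/8}+e^{-\Omega(g/d)})=o(1)$. In that case (8) gives $\Delta\le80js/d=O(\sigma\log^2\lambda)$, proving the claim.

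Conditionally on $H$ and $u_1,\dots,u_K$, the claim together with (10) and (14) gives
$$\mathbb P(B\ge\theta,\text{ valid})+\zeta\ge\mathbb E[\psi(Y-\Delta)\mathbf 1_{\rm valid}]\ge e^{-O(\log^2\lambda)}\,\mathbb E\psi(Y)\ge e^{-O(\log^2\lambda)}\,\mathbb P(U\ge\theta).$$
Average this inequality and divide by $\mathbb P(\text{valid})\ge1/2$. Since $\log^2\lambda=o(K)$, case (b) follows. $\blacksquare$

### D.3 The New Ladder

Put $D=\lambda^{\kappa-2}$. Draw $2^{\lambda(D-1)}=e^{o(K)}$ independent copies, indexed by a set $I_1$. Let $V$ be the union of their fibers over $y\in V'$. Then $\log|V|=O(K)=o(m)$.

Within a copy, distances are at least $\lambda^\tau/4$. Points of different copies are independent and uniform, because of the signs in $\pi$. With probability at least $1-e^{O(K)-m/8}$, they are all at distance at least $m/4$. We then call the copies *spread*.

Independently, draw $I_1\supset I_2\supset\dots\supset I_D$, where $I_{i+1}$ is a uniform subset of $I_i$ of relative size $2^{-\lambda}$. Set $I_{D+1}=\emptyset$. Draw independent rank functions $r_1,\dots,r_D$ with the law of $r'$. For a point $v$ in the fiber over $y$ of a copy in $I_i\setminus I_{i+1}$, define
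$$\beta(v)=\beta'(y),\qquad r(v)=(i-1)M'+r_i(y).$$
All cells are nonempty, and the height is $DM'\ge\lambda^{\nu+\kappa-2}$. It remains to prove hardness.

**Few copies compete.** Call $c\in I_i$ an *$i$-contender* for $w$ if $U_c\ge\max_{c'\in I_i}B_{c'}$. Let $R_0\ge1$ be the factor in Lemma 4, and put $R=6(R_0m^3+1)+1=2^{o(\lambda)}$.

Fix $w$ and $I_i$. There can be more than $R$ contenders only if $|I_i|>m^3$. In that case, let $\theta$ be the largest number with $\mathbb P(B\ge\theta)\ge m^3/|I_i|$. Then $\max_cB_c\ge\theta$ except with probability $e^{-m^3}$.

Lemma 4, applied just above $\theta$, bounds the expected number of $c\in I_i$ with $U_c>\theta$ by $R_0m^3+1$. By Chernoff's bound, this number is at most $R-1$ except with probability $e^{-m^3}$. If the copies are spread, at most one has $U_c=\theta$. So the probability that the copies are spread and there are more than $R$ contenders is at most $2e^{-m^3}$.

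The contenders depend on $w$ only through the order it induces on the cube. These orders correspond to the regions of an arrangement of at most $3^m$ hyperplanes in $\mathbb R^m$, so there are at most $4^{m^2}$ of them. By a union bound and Markov's inequality, we can **fix** spread copies with the following property. With probability at least $1-2^{-\lambda}$ over $(I_i)$, every generic $w$ has at most $R$ $i$-contenders for every $i$.

**Simulation.** Fix $t=(i-1)M'+t'$ with $t'\in[M']$, and an algorithm making $Q$ $t$-queries. A simulator is given $I_1,\dots,I_i$ and $r_1,\dots,r_{i-1}$. These determine all cells of rank at most $(i-1)M'$, which it answers exactly.

For the remaining cells, it submits the induced query of each $i$-contender as a $t'$-query to $r_i$. It lifts each answer to the best point of its fiber and returns, cell by cell, the best point among the contenders. It halts if a query has more than $R$ contenders. Consider three bad events.

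- The simulator halts. This has probability at most $2^{-\lambda}$.
- An induced query is a breach for $r_i$. This has probability at most $QR\delta'$.
- A contender it examines lies in $I_{i+1}$. Given $I_i$, the simulated run is independent of $I_{i+1}$, so this has probability at most $QR\,2^{-\lambda}$.

Suppose none of these occurs, and consider any query of the simulated run. The copy $c_0$ maximizing $B_c$ over $I_i$ is a contender, so it lies in $I_i\setminus I_{i+1}$. It supplies a point of value at least $B_{c_0}$ to every cell with rank in $((i-1)M',iM']$. All points of non-contenders in $I_i$ have smaller value. Hence the simulated answers are correct, and by induction the simulated and true runs coincide.

Every point of rank above $t$ belongs to a copy in $I_i$. If it beat one of the rank-$t$ answers, its value would exceed $B_{c_0}$. Its copy would then be a contender, hence outside $I_{i+1}$, and that copy's induced query would be a breach for $r_i$. So the true run has no breach.

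The new ladder is therefore $\delta$-hard with $\delta=R\delta'+(R+1)2^{-\lambda}=2^{-\lambda+o(\lambda)}$. $\blacksquare$

## E Proof of Theorem 2

### E.1 Choice of Parameters

First, for every $\mu$ there is an attainable quadruple with dimension exponent $\mu$ and
$$\nu\ge2\mu-O(\log(\mu+2)).\tag{15}$$
For $\mu\le2$, use $(\mu,0,0,0)$. For $\mu\ge3$, apply Proposition 1(b) with $\kappa=\mu-1$, $\tau=1$ and $\iota=\lfloor\mu/2\rfloor-1$. Each application increases the deficit $2\mu-\nu$ by at most $6$, and the recursion has logarithmic depth.

Now fix a large integer $P$, and let $\lambda$ be the largest multiple of $40$ not exceeding $q^{1/P}$. Put $\alpha=\lfloor aP\rfloor$ and $\kappa=\lfloor bP\rfloor-1$. Below, the constants in $O(\log P)$ depend only on $a$ and $b$.

*If $a<b$,* apply Proposition 1(b) to the ladder from (15) with dimension exponent $\iota=\lfloor\alpha/2\rfloor-1$. Take $\mu=\kappa+1$ and $\tau=\mu-\alpha+1\ge1$. The conditions hold because $\iota+\tau=\kappa+1-\lceil\alpha/2\rceil$ and $4\iota+2\tau\le2\mu-2$. We obtain $m\le k$ and
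$$\nu\ge\alpha+\kappa-O(\log P).$$

*If $a\ge b$,* write $\alpha=\mu_0+2h\kappa$ with $\kappa<\mu_0\le3\kappa$. The integer $h\ge0$ is bounded in terms of $a$ and $b$. Apply Proposition 1(b) to the ladder from (15) with $\iota=\lfloor(\mu_0+\kappa)/4\rfloor-2\le\kappa-2$, taking $\mu=\mu_0$ and $\tau=1$. Then apply Proposition 1(a) $h$ times. We obtain $m=\lambda^\alpha\le\rho^{-2}$ and
$$\nu\ge\frac{\mu_0+\kappa}2+(h+1)\kappa-O(\log P)=\frac\alpha2+\frac{3\kappa}2-O(\log P).$$

In both cases $\log|V|=O(\lambda^\kappa)\le k$ for large $q$, and distinct points satisfy $\|v-v'\|_2^2/m\ge\lambda^{-\alpha}\ge\rho^2$. Since $\mathsf C=q^{b+a/2+\min\{a,b\}/2}$, a large enough $P$ ensures
$$M>M_0:=\lceil q^{-\varepsilon/2}\mathsf C\rceil$$
for all large $q$. Take $\gamma=1/(2P)$ and $Q=\lfloor\exp(q^\gamma)\rfloor$. Then $Q\delta\le1/12$ for large $q$.

### E.2 From Ladders to Regret

Let $\mathcal X$ be the disjoint union of $\{Z_1,\dots,Z_m\}$ and $[0,1]$. Independently draw the rank $r$, uniform points $X_1,\dots,X_M\in[0,1]$, and uniform signs $y_1^\star,\dots,y_M^\star$. For $v\in V$, define
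$$f_v(Z_i)=v_i,\qquad f_v(X_s)=y_s^\star\ \text{ for }s<r(v),\qquad f_v(X_{r(v)})=\beta(v),$$
and $f_v=1$ elsewhere. The class $\mathcal F=\{f_v\}$ is $\rho$-separated and has $\log|\mathcal F|\le k$.

The sequence has $M_0$ stages of $n$ rounds. Stage $t$ presents $X_t$ repeatedly, with independent labels that equal $y_t^\star$ with probability $(1+\chi)/2$. We choose the parameters as follows.

- If $L\ge M_0$, take $n=\lfloor L/M_0\rfloor$ and $\chi=1/(4\sqrt n)$. Then $L^\star\le T\le L$.
- If $L<M_0$, take $n=\chi=1$. Then $T\le\mathsf C$, and any function of rank $M$ shows that $L^\star=0$.

Fix a stage $t$. Consider the *truncated run* through the end of this stage, in which the oracle minimizes only over functions of rank at most $t$. We may assume that the learner respects its budget on every transcript. The truncated run is independent of $X_{t+1},\dots,X_M$, so almost surely it never submits these points. It depends on $y_t^\star$ only through the labels of stage $t$.

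Every loss is affine on $\{\pm1\}$. The objective of each call is therefore $-\langle w,v\rangle$, for some $w\in\mathbb R^m$, plus a term that is constant on each cell. On all ranks above $t$, this term equals its value on the cell $V_{t,y_t^\star}$. Adding a sufficiently small multiple of $(2^{-i})_{i\le m}$ to $w$ makes it generic and implements the lexicographic tie-breaking.

Each call of the truncated run can thus be answered with one $t$-query. Unless that query is a breach, every point of rank above $t$ loses to the best point of $V_{t,y_t^\star}$, and the true oracle gives the same answer. The two runs hence agree with probability at least $1-Q\delta\ge11/12$.

Before any prediction in stage $t$, the learner has seen at most $n-1$ labels of that stage. If $n=1$ there are none. Otherwise, by Pinsker's inequality, their laws under $y_t^\star=\pm1$ are within total variation $\sqrt{3n\chi^2/2}<1/3$. So the prediction differs from $y_t^\star$ with probability at least $1/3$ in the truncated run, and at least $1/4$ in the true run.

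Each round therefore contributes expected regret at least $\chi/4$ against a function of rank $M$. Summing,
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{M_0n\chi}4\gtrsim\sqrt{M_0L}+M_0 .$$
For large $q$, the regret is thus at least $q^{-\varepsilon}(\sqrt{\mathsf CL}+\mathsf C)$. The class and the sequence were drawn independently of the learner's randomness, so some fixed realization attains this bound. $\blacksquare$
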